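# When Does Pooling Solve Simultaneous Unbalanced Optimal Transport?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous unbalanced optimal transport (OT) looks for one map that carries several source distributions close to a common target. It was proposed as an alternative to pooling the sources. We ask whether some way of pooling nevertheless solves it. For the quadratic cost with KL penalties, we show that the only injective candidate is the ordinary unbalanced OT map from the *Hellinger mean* of the sources. This map is optimal exactly when a Bregman divergence of its potential dominates a Rényi divergence between source posteriors. For Gaussian sources, the criterion yields dimension-free bounds on the cost scale. When the criterion fails, the problem can lose its solution altogether. For any two distinct unit-covariance Gaussian sources and any isotropic Gaussian target, there is no minimizer on an interval of scales ending at the first scale where pooling is exact. For an exponential and a gamma source, there is no minimizer at any scale, whatever the positive target density.

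## 1 Introduction

A restoration model that is not told how its input was degraded must apply one transformation to several input distributions. Simultaneous OT (Wang & Zhang, 2022) expresses this requirement as a transport problem with a shared kernel. Gazdieva et al. (2026) introduced an unbalanced version with divergence penalties, together with a neural solver, SimNOT. A parameter $\tau$ scales the transport cost against the penalties.

Their motivation is that the OT map from the mixture of the sources need not align each source with the target. However, the mixture is only one of many possible averages. This raises a question: *is the simultaneous solution ever an ordinary OT map from a suitably pooled source, and what replaces that map when it is not?*

The second half of the question leads to existence. Gazdieva et al. prove that, for the quadratic cost and KL penalties, any minimizer is a deterministic map. They assume that a minimizer exists. One might expect the optimal map to start folding as $\tau$ decreases, so that each output mixes inputs from different sources. We show that it can instead cease to exist.

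**Contributions.** We give a necessary and sufficient condition for Hellinger pooling to solve the simultaneous problem, for any dimension and any number of sources (§4.1). We verify it for Gaussian sources above an explicit scale, which proves existence and uniqueness there (§4.2). We then prove two non-existence theorems (§4.3). For a concave likelihood ratio, a minimizer exists *only* when pooling is exact. For two Gaussian sources, existence fails immediately below the pooling threshold. Examples are in §5.

**Notation.** We write $T_\#\mu$ for a pushforward and $\mu\otimes\gamma$ for $\mu(dx)\gamma(dy\mid x)$. The divergence $\mathrm{KL}$ is generated by $t\log t-t+1$. For a convex function $f$ on $\Omega$, put $f^*(y)=\sup_{x\in\Omega}(x\cdot y-f(x))$ and $D_f(x,x')=f(x)-f(x')-\nabla f(x')\cdot(x-x')$. A map is called *injective* if it is injective off a Lebesgue null set.

## 2 Related Work

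**Simultaneous and unbalanced OT.** Wang & Zhang (2022) study simultaneous OT with hard constraints and connect it to martingale transport. Sokolov (2024) studies the balanced problem with a common target. For one source, the penalized problem below is the Gaussian Hellinger–Kantorovich problem, which always has a minimizer (Liero et al., 2018). Its regularity is studied by Gallouët et al. (2021), and its Gaussian solutions are affine (Yang & Zhang, 2026). For distinct overlapping sources, the closest result is the conditional Theorem 3 of Gazdieva et al. (2026). We know of no earlier result deciding whether its hypothesis holds.

**Weak and martingale transport.** Our reduced objective is akin to the weak OT problems with unnormalized kernels of Choné et al. (2022). Theorem 1 is analogous to the conditions for full disclosure in Kolotilin et al. (2023). The three-point convexity argument in Appendix A.4 is the one behind their single-dipped signals and behind left-monotone martingale couplings (Beiglböck & Juillet, 2016; Henry-Labordère & Touzi, 2016). Nutz et al. (2022) observed that mass on the diagonal can prevent such a coupling from being a backward Monge map. We use the same obstruction. For Gaussian sources the relevant convexity changes sign, and a separate blow-up argument is needed.

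**Contraction estimates.** Lemma 3 is an unbalanced version of the theorem of Caffarelli (2000). Its proof adapts the entropic arguments of Fathi et al. (2020) and Chewi & Pooladian (2022).

## 3 Background

### 3.1 Simultaneous Unbalanced OT

Throughout, $\Omega\subseteq\mathbb R^d$ is open and convex. The sources $\mathbb P_1,\dots,\mathbb P_K$ are probability measures on $\Omega$ with positive densities $p_k\in C^2(\Omega)$. The target $\mathbb P^*$ has a positive density $q$ on $\mathbb R^d$, and $c(x,y)=\tau|x-y|^2$ with $\tau>0$. The problem is

$$
J^*=\inf_{\gamma,\alpha_1,\dots,\alpha_K}\frac1K\sum_{k=1}^K\Big[\int c\,d\gamma_k+\mathrm{KL}(\alpha_k\|\mathbb P_k)+\mathrm{KL}((\gamma_k)_y\|\mathbb P^*)\Big],\qquad \gamma_k=\alpha_k\otimes\gamma. \tag{1}
$$

Here $\gamma$ is a probability kernel and the $\alpha_k$ are finite nonnegative measures.

We use one result of Gazdieva et al. (2026, Lemma 1). It states that the value of (1) is unchanged if each $\gamma_k$ is allowed to be any finite nonnegative measure $\pi_k$, with source penalty $\mathrm{KL}(\pi_k\|\mathbb P_k\otimes\gamma)$.

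### 3.2 Hellinger Pooling

Define the Hellinger mean and the tempered posterior of the source label by

$$
h=\Big(\frac1K\sum_k\sqrt{p_k}\Big)^2,\qquad z_k=\frac{\sqrt{p_k}}{\sum_i\sqrt{p_i}}. \tag{2}
$$

The one-source problem from $h\,dx$ to $\mathbb P^*$ has a unique optimal map $T_h=\nabla f$, with $f$ convex. This map is injective, $f^*$ is finite, and

$$
(T_h)_\#\big(h\,e^{2\tau f-\tau|x|^2}dx\big)=q\,e^{2\tau f^*-\tau|y|^2}dy. \tag{3}
$$

These standard facts are rederived in Appendix A.2. We say that **pooling is exact** if $T_h$, with suitable $\alpha_k$, minimizes (1).

## 4 Exact Pooling and Existence of Minimizers

All proofs are in Appendix A.

### 4.1 Deriving the Criterion

Let $n_k^\gamma$ be the density of the absolutely continuous part of the $y$-marginal of $e^{-c}\,\mathbb P_k\otimes\gamma$. Put

$$
H(\gamma)=\frac1K\sum_k\int\sqrt{n_k^\gamma\,q}\;dy,\qquad H^*=\sup_\gamma H(\gamma).
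$$

**Lemma 1 (Reduction).** *The supremum $H^*$ is attained, and $J^*=2-2H^*$. The kernels occurring in minimizers of (1) are exactly the deterministic maximizers of $H$.*

We call these deterministic maximizers *optimal maps*.

**Theorem 1 (Criterion for exact pooling).** *The following are equivalent.*

1. *Pooling is exact.*
2. *There is an injective optimal map.*
3. *For almost every $x'\in\Omega$ and every $x\in\Omega$,*

$$
2\tau D_f(x,x')\;\ge\;\log\sum_{k=1}^K\frac{z_k(x)^2}{z_k(x')}. \tag{4}
$$

*In this case the marginals associated with $T_h$ are $\alpha_k=Kz_kh\,e^{2\tau f-\tau|x|^2}dx$. If (4) is strict for $x\ne x'$, the minimizer is unique.*

The right side of (4) is the Rényi divergence of order two between $z(x)$ and $z(x')$. Letting $x\to x'$ gives a necessary condition in terms of Fisher information:

$$
\tau\nabla^2f\succeq\sum_k\frac{\nabla z_k\nabla z_k^\top}{z_k}\qquad\text{a.e.} \tag{5}
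$$

### 4.2 Dimension-Free Bounds for Gaussian Sources

Let $\mathbb P_k=\mathcal N(\mu_k,I_d)$, and put

$$
A(x)=\log\sum_ke^{\mu_k\cdot x/2-|\mu_k|^2/4},\qquad \mathcal I=\sup_x\|\nabla^2A(x)\|.
$$

Since $\nabla^2A$ is a covariance matrix of the points $\mu_k/2$, we have $\mathcal I\le\max_{i,k}|\mu_i-\mu_k|^2/16$. Equality holds when $K=2$.

**Theorem 2 (Location of the threshold).** *Let $q=e^{-W}$ with $W\in C^2(\mathbb R^d)$.*

1. *If $\nabla^2W\preceq\beta I_d$ and $\tau^2(2\tau+1-2\mathcal I)>\mathcal I^2(2\tau+\beta)$, then pooling is exact and (1) has a unique minimizer.*
2. *If $\nabla^2W\succeq\beta I_d$ with $\beta\ge0$, and $\tau^2(2\tau+1)<\mathcal I^2(2\tau+\beta)$, then pooling is not exact.*

### 4.3 Loss of Minimizers

When pooling is not exact, Theorem 1 shows that an optimal map would have to fold. Our next two results rule out such maps.

**Theorem 3 (Concave likelihood ratio).** *Let $K=2$ and $\Omega=(0,\infty)$. Assume that $r=p_2/p_1$ is concave with $r'>0$. Then, for every $\tau>0$ and every positive target density, (1) has a minimizer if and only if (4) holds.*

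**Theorem 4 (Non-existence for Gaussians).** *Let $d\ge1$, let $\mathbb P_k=\mathcal N(\mu_k,I_d)$ for $k=1,2$ with $\mu_1\ne\mu_2$, and let $\mathbb P^*=\mathcal N(\mu_*,s^2I_d)$ with $s>0$. There is a smallest $\tau_c>0$ at which pooling is exact. Moreover, there is $\delta>0$ such that (1) has no minimizer for any $\tau\in(\tau_c-\delta,\tau_c)$.*

Up to a rescaling of space, these data satisfy every hypothesis of Theorem 3 of Gazdieva et al. (2026) other than attainment. Non-attainment has a consequence for deterministic parametrizations.

**Corollary 1.** *Suppose that (1) has no minimizer. Then every maximizer of $H$ is randomized. Along any minimizing sequence for (1) made of deterministic maps, the Lipschitz constants tend to infinity.*

## 5 Examples

**An explicit threshold.** Take the sources of §4.2 and $q=h/\int h$. Cauchy–Schwarz shows that $T_h$ is the identity. The right side of (4) equals $A(2x-x')-2A(x)+A(x')$. Hence pooling is exact if and only if $\tau\ge\mathcal I$.

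**Three Gaussians.** Take sources $\mathcal N(\pm1,1)$ and target $\mathcal N(0,1)$. Then $\mathcal I=1/4$, and Theorem 2 gives $0.25\le\tau_c\le0.31$. For every $\tau\ge0.31$, the unique optimal map is $T_h$. Just below $\tau_c$ there is no minimizer.

**Sources that never admit a minimizer.** The criterion can also fail at every scale.

**Corollary 2.** *Let $p_1(x)=e^{-x}$ and $p_2(x)=xe^{-x}$ on $(0,\infty)$. For every $\tau>0$ and every positive target density on $\mathbb R$, problem (1) has no minimizer.*

## 6 Conclusion

Inequality (4) decides when quadratic KL simultaneous transport reduces to a one-source problem. In that regime the right pooled source is the Hellinger mean, and a single convex potential describes the solution. Outside it, a shared optimal map may fail to exist even for Gaussian data. Appendix B lists what remains open.

## A Proofs

### A.1 Proof of the reduction

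By the *marginals* of $\gamma$ we mean the $y$-marginals of the measures $e^{-c}\mathbb P_k\otimes\gamma$.

**Lemma 2 (Optimality conditions).** *The functional $H$ has a maximizer. All maximizers have the same marginals $n_k\,dy$, with $n_k>0$ a.e. Put*

$$
w_k=\sqrt{q/n_k},\qquad \Psi(x,y)=\sum_kp_k(x)w_k(y)e^{-c(x,y)},\qquad U(x)=\operatorname*{ess\,sup}_y\Psi(x,y).
$$

1. *The function $U$ is positive and locally semiconvex, and $\int U=KH^*$. For a.e. $y$, we have $\Psi(\cdot,y)\le U$ on $\Omega$.*
2. *Every maximizer is concentrated on the contact set $\{\Psi=U\}$. It sends $U\,dx$ to $\nu\,dy$, where $\nu=q\sum_kw_k^{-1}$.*
3. *Every kernel $\gamma'$ satisfies*

$$
\sum_k\int w_k\Big(\sqrt{n_k^{\gamma'}}-\sqrt{n_k}\Big)^2dy\le2K\big(H^*-H(\gamma')\big).
$$

*Conversely, a kernel whose marginals are equivalent to Lebesgue measure is a maximizer if it is concentrated on the contact set built from those marginals.*

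*Proof.* Compactify the target by one point, where $e^{-c}=0$. The measures $(\sum_k\mathbb P_k)\otimes\gamma$ then form a narrowly compact set, on which the marginals are narrowly continuous. The Hellinger affinity is upper semicontinuous, so a maximum exists. Moving the mass at infinity back to $\mathbb R^d$ cannot decrease $H$. Strict concavity of the square root gives uniqueness of the $n_k$.

Let $\gamma$ be a maximizer. Differentiate $H((1-\varepsilon)\gamma+\varepsilon\gamma')$ at $0^+$, using monotone convergence. Taking $\gamma'$ Gaussian shows that $n_k>0$ a.e. For general $\gamma'$ we get

$$
\sum_k\int w_kn_k^{\gamma'}\le\sum_k\int w_kn_k=KH^*. \tag{6}
$$

Expanding the square gives statement 3.

Now let $\gamma'(\cdot\mid x)$ be a Gaussian conditioned on $\{y:\Psi(x,y)>(1-1/N)\min(U(x),N)\}$. Letting $N\to\infty$ in (6) gives $\int U\le KH^*$.

Choose a Borel set $Y_0$ of full measure that consists of points of approximate continuity of $w$ and carries no singular part of the marginals of $\gamma$. Then $U=\sup_{y\in Y_0}\Psi(\cdot,y)$, and

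$$
KH^*=\int_\Omega\int_{Y_0}\Psi\,\gamma(dy\mid x)\,dx\le\int U(x)\,\gamma(Y_0\mid x)\,dx\le KH^*.
$$

So there are no singular parts, $\int U=KH^*$, and $\gamma$ is concentrated on the contact set. The image of $U\,dx$ has density $\sum_kw_kn_k=\nu$.

Each point of $\Omega$ lies in the interior of a simplex in $\Omega$ at whose vertices $U$ is finite. The bounds at these vertices give $w_k(y)e^{-c(x,y)}\le Ce^{-|y|/C}$ for $x$ near that point and all $y\in Y_0$. Thus the functions $\Psi(\cdot,y)$ are locally uniformly bounded in $C^2$, and $U$ is locally semiconvex.

For the converse, use $2\sqrt{n'q}\le wn'+q/w$. It gives $2KH(\gamma')\le\int U+KH(\gamma)=2KH(\gamma)$. ∎

*Proof of Lemma 1.* Fix $\gamma$ in the relaxed problem of §3.1, and fix the density $g$ of $(\pi_k)_y$. The cost and the source penalty combine into a relative entropy with respect to $e^{-c}\mathbb P_k\otimes\gamma$. By Jensen's inequality, the best $\pi_k$ is the one whose density with respect to this measure depends only on $y$. The $k$th term then equals

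$$
2+\int\Big(g\log\frac{g^2}{n_k^\gamma q}-2g\Big)dy.
$$

Its unique minimizer is $g=\sqrt{n_k^\gamma q}$. The value for this $\gamma$ is therefore $2-2H(\gamma)$, and $J^*=2-2H^*$.

For a maximizer $\gamma$, the optimal measures are $\pi_k=w_ke^{-c}\mathbb P_k\otimes\gamma$. If $\gamma$ is deterministic, they have the form $\alpha_k\otimes\gamma$, so they minimize (1).

Conversely, the kernel of a minimizer of (1) maximizes $H$. The densities $s_k=d\alpha_k/d\mathbb P_k$ then satisfy $s_k(x)=w_k(y)e^{-c(x,y)}$ for $dx\otimes\gamma$-a.e. $(x,y)$. At such a contact point where $U$ is differentiable,

$$
\nabla U(x)=\sum_ks_k(x)\nabla p_k(x)+2\tau U(x)(y-x).
$$

This determines $y$ from $x$. ∎

*Proof of Corollary 1.* The first claim follows from Lemma 1. A minimizing sequence of maps satisfies $H(T_j)\to H^*>0$. If a subsequence had bounded Lipschitz constants, a further subsequence would converge locally uniformly, either to infinity or to a map $T$. In the first case $H(T_j)\to0$. In the second, upper semicontinuity makes $T$ optimal. Both are impossible. ∎

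### A.2 Proof of the criterion

Lemma 2 does not use the normalization of the sources. Apply it to the single source $h$, with objects $H_h,w,U_h$, and write $w=e^{\tau|y|^2-2\tau g}$. Then

$$
U_h=h\,e^{2\tau f-\tau|x|^2},\qquad f(x)=\sup_{y\in Y_0}\big(x\cdot y-g(y)\big).
$$

At a contact point, $y\in\partial f(x)$ and $g(y)=f^*(y)$. Hence the maximizer is $T_h=\nabla f$, we have $g=f^*$ a.e., and (3) holds. The convex function $f^*$ is finite a.e., hence everywhere, and $\nabla f^*\circ T_h=\mathrm{id}$ a.e.

*Proof of Theorem 1.* We have $p_k=K^2z_k^2h$. So for an injective map $T$, the $k$th marginal is $K^2(z_k\circ T^{-1})^2$ times the marginal obtained from $h$. Since $\sum_kz_k=1$,

$$
H(T)=H_h(T)\le H_h(T_h)=H(T_h). \tag{7}
$$

Thus statements 1 and 2 are equivalent.

The weights built from the marginals of $T_h$ are $w_k(y)=w(y)/(Kz_k(x'))$ at $y=T_h(x')$. Therefore

$$
\Psi(x,T_h(x'))=KU_h(x)\,e^{-2\tau D_f(x,x')}\sum_k\frac{z_k(x)^2}{z_k(x')}.
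$$

At $x=x'$ this equals $KU_h(x)$. By Lemma 2, $T_h$ is optimal if and only if $U=KU_h$, which is (4). The density of $\alpha_k$ is $p_kw_ke^{-c}=Kz_kU_h$. If (4) is strict off the diagonal, a.e. $y$ has only one contact, so every maximizer equals $T_h$. ∎

### A.3 Proof of the dimension-free bounds

We use two classical inequalities for a probability density $e^{-\varphi}$; see Chewi & Pooladian (2022, Lemma 2). If $\varphi$ is $\sigma$-strongly convex, the covariance is at most $\sigma^{-1}I_d$ (Brascamp–Lieb). If $\nabla^2\varphi\preceq\sigma I_d$, it is at least $\sigma^{-1}I_d$ (Cramér–Rao).

**Lemma 3 (Unbalanced contraction).** *Let $h=e^{-V}$ and $q=e^{-W}$ be integrable, with $V,W\in C^2(\mathbb R^d)$. Suppose that $\nabla^2V+2\tau I_d\preceq aI_d$ and $\nabla^2W+2\tau I_d\succeq bI_d$ with $b>0$. Then $\nabla^2f\preceq\sqrt{a/b}\,I_d$ in the sense of distributions. The same holds with $(h,f)$ and $(q,f^*)$ exchanged.*

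*Proof.* Put $\xi=he^{-\tau|x|^2}dx$ and $\zeta=qe^{-\tau|y|^2}dy$. Define

$$
E_\varepsilon(F_1,F_2)=\frac1{2\tau}\int e^{2\tau F_1}d\xi+\frac1{2\tau}\int e^{2\tau F_2}d\zeta+\varepsilon\iint e^{(x\cdot y-F_1(x)-F_2(y))/\varepsilon}d\xi\,d\zeta,
$$

and let $E_0$ be the sum of the first two terms. Choose $\Lambda_\varepsilon,\lambda_\varepsilon>0$ with

$$
(1+2\tau\varepsilon)\Lambda_\varepsilon(\lambda_\varepsilon+\varepsilon b)=1=(1+2\tau\varepsilon)\lambda_\varepsilon(\Lambda_\varepsilon+\varepsilon a).
$$

Then $b\Lambda_\varepsilon=a\lambda_\varepsilon$, and $\Lambda_\varepsilon\to\sqrt{a/b}$ as $\varepsilon\to0$. Let $\mathcal C_\varepsilon$ be the class of finite convex pairs with $\nabla^2F_1\preceq\Lambda_\varepsilon I_d$ and $\nabla^2F_2\succeq\lambda_\varepsilon I_d$.

Integrability of $h$ forces $a>2\tau$. Take $\theta=1$ if $b<a$, and take $\sqrt{b/a}<\theta<b/(2\tau)$ otherwise. For small $\varepsilon$, the pair $(|x|^2/(2\theta),\theta|y|^2/2)$ lies in $\mathcal C_\varepsilon$ and has finite energy.

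Convex pairs of bounded energy are locally bounded, uniformly in $\varepsilon\le1$. Indeed, a convex function is at least its value at a point on a half-space through that point, so the first two terms give local upper bounds. The third term then bounds the suprema over the unit ball from below, and convexity gives local lower bounds. By Fatou's lemma, $E_\varepsilon$ has a minimizer $(F_1,F_2)$ in $\mathcal C_\varepsilon$.

For fixed $F_2$, the unique pointwise minimizer in the first argument is

$$
\frac{\varepsilon}{1+2\tau\varepsilon}\log\int e^{(x\cdot y-F_2(y))/\varepsilon}d\zeta(y).
$$

It is convex and has finite energy, so it is finite and smooth. Its Hessian is a covariance divided by $\varepsilon(1+2\tau\varepsilon)$, and is at most $\Lambda_\varepsilon I_d$ by Brascamp–Lieb. So this function equals $F_1$. The same argument with Cramér–Rao applies to $F_2$.

Consequently $\pi=e^{(x\cdot y-F_1-F_2)/\varepsilon}\xi\otimes\zeta$ has marginals $e^{2\tau F_1}\xi$ and $e^{2\tau F_2}\zeta$. Integrate the inequality

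$$
\frac{e^{2\tau s}+e^{2\tau t}}{2\tau}+\varepsilon e^{-(s+t)/\varepsilon}\ge\frac1\tau+\varepsilon
$$

against $\pi$, with $s=f-F_1$ and $t=f^*-F_2$. This gives $E_\varepsilon(F_1,F_2)\le E_\varepsilon(f,f^*)\le E_0(f,f^*)+O(\varepsilon)$.

Let $(\bar F_1,\bar F_2)$ be a locally uniform subsequential limit as $\varepsilon\to0$. Then $\bar F_1(x)+\bar F_2(y)\ge x\cdot y$ and $E_0(\bar F_1,\bar F_2)\le E_0(f,f^*)$. On the graph of $T_h$, the functions $s=\bar F_1-f$ and $t=\bar F_2-f^*$ satisfy $s+t\ge0$. Hence $e^{2\tau s}+e^{2\tau t}\ge2$ there, with equality only if $s=t=0$. Integrating against the coupling in (3) gives $\bar F_1=f$, which proves the bound. The argument is symmetric in the two measures. ∎

*Proof of Theorem 2.* Here $V=|x|^2/2-2A+\text{const}$, so $(1-2\mathcal I)I_d\preceq\nabla^2V\preceq I_d$. The right side of (4) is

$$
A(2x-x')-2A(x)+A(x')\le\mathcal I|x-x'|^2.
$$

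In case 1, apply Lemma 3 to $f^*$. It makes $f$ strongly convex with modulus $\sqrt{(2\tau+1-2\mathcal I)/(2\tau+\beta)}>\mathcal I/\tau$. So (4) holds strictly off the diagonal.

In case 2, Lemma 3 gives $\tau\|\nabla^2f\|\le\tau\sqrt{(2\tau+1)/(2\tau+\beta)}<\mathcal I$. This violates (5), whose right side is $\nabla^2A$. ∎

### A.4 Proof of the results for a concave likelihood ratio

Let $d=1$, $K=2$, $r=p_2/p_1$ and $r'>0$. Assume either that $\Omega=\mathbb R$, or that $\Omega=(0,\infty)$ and $r$ is concave. In both cases $r$ and $1/r'$ are bounded on bounded subsets of $\Omega$.

Fix a maximizer $\gamma$, and disintegrate $e^{-c}\mathbb P_1\otimes\gamma=\kappa_y(dx)\,n_1(y)dy$. Put

$$
G=\log(U/\Psi),\qquad \Gamma_y=\{x:G(x,y)=0\},\qquad t=w_2/w_1.
$$

For $y$ in a set $Y_0$ of full measure, we have $G(\cdot,y)\ge0$, $\kappa_y(\Gamma_y)=1$ and $\int r\,d\kappa_y=t(y)^{-2}$. Define the *mean input* $m(y)$ by

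$$
r(m(y))=\int r\,d\kappa_y=t(y)^{-2}. \tag{8}
$$

For $y<y'$ in $Y_0$, write $t,t'$ for the values of $t$, and put $\Delta=G(\cdot,y)-G(\cdot,y')$. Then $\Delta\le0$ on $\Gamma_y$ and $\Delta\ge0$ on $\Gamma_{y'}$. Moreover,

$$
\Delta(x)=2\tau(y'-y)x+\log\frac{1+t'r(x)}{1+tr(x)}+\text{const},\qquad
\Delta'(x)=2\tau(y'-y)-\int_{t'}^{t}\frac{r'(x)\,ds}{(1+sr(x))^2}. \tag{9}
$$

Call $S\subseteq\Omega$ *self-reproducing* if each of its points is $m(y)$ for some $y\in Y_0$ that has contacts $x_-,x_+\in\Gamma_y\cap S$ with $x_-<m(y)<x_+$.

**Lemma 4 (Folds reproduce themselves).** *The function $m$ extends to an increasing, locally Lipschitz homeomorphism $\mathbb R\to\Omega$.*

*Suppose that $\gamma$ is a map $T$, and put $M=m\circ T$. Then there is a self-reproducing Borel set $S$ such that $M(x)=x$ a.e. off $S$ and $M(x)\in S$ a.e. on $S$. When $m(y)\in S$, the measure $\kappa_y$ is carried by $S$ and is not a Dirac mass. If pooling is not exact, $S$ has positive measure.*

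*Proof. Monotonicity.* If $y<y'$ and $m(y')\le m(y)$, then $t'\ge t$, so $\Delta$ is strictly increasing. Thus $\sup\Gamma_y\le\inf\Gamma_{y'}$, and (8) forces $\kappa_y=\kappa_{y'}=\delta_{m(y)}$. So $m$ is nondecreasing. If it were constant on an interval, the source marginal would have an atom. Hence it is strictly increasing.

*Bounded contacts and surjectivity.* Suppose that $y<y'$, $x\in\Gamma_{y'}$, $x'\in\Gamma_y$ and $x<x'$. Then $\Delta(x)\ge\Delta(x')$, so

$$
e^{2\tau(y'-y)(x'-x)}\le\frac{(1+tr(x'))(1+t'r(x))}{(1+t'r(x'))(1+tr(x))}\le\min\Big\{\frac t{t'},\ 1+tr(x'),\ 1+\frac1{t'r(x)}\Big\}.
$$

Each $\Gamma_y$ has points weakly on both sides of $m(y)$. The first bound, used with $1<y'-y<2$, therefore shows that $\Gamma_y$ is bounded locally uniformly in $y$.

The second bound gives $\lim_{+\infty}m\ge x'$ for each contact $x'$. The third gives $\lim_{-\infty}m\le x$ for each contact $x$. Almost every point of $\Omega$ is a contact, so these limits are the endpoints of $\Omega$.

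*Lipschitz bound.* Choose $x\in\Gamma_y$ and $x'\in\Gamma_{y'}$ with $x\le m(y)<m(y')\le x'$. Then $\Delta'\ge0$ somewhere between them. By (9), $t-t'\le C(y'-y)$ locally. This proves the first assertion.

*The set $S$.* For each null set $N$, we have $\kappa_y(N)=0$ for a.e. $y$. Also, $m$ maps sets of full measure to sets of full measure. Hence the sets

$$
Y_1=\{y\in Y_0:\kappa_y(T^{-1}\{y\})=1\},\qquad Y_{i+1}=\{y\in Y_i:\kappa_y(m(Y_i))=1\}
$$

have full measure. So does $Y=\bigcap_iY_i$, and $\kappa_y(m(Y))=1$ for $y\in Y$. Put

$$
S=\{m(y):y\in Y,\ \kappa_y\ne\delta_{m(y)}\}.
$$

On $m(Y)\setminus S$ we have $M(x)=x$. So if $m(y)\in S$, the measure $\kappa_y$ is carried by $S$. By (8), it charges both sides of $m(y)$. For every other $y\in Y$, it gives no mass to $S$.

Finally, if $S$ is null then $T=m^{-1}$ a.e., and Theorem 1 shows that pooling is exact. ∎

*Proof of Theorem 3.* If (4) holds, apply Theorem 1. Otherwise, suppose that an optimal map exists, and take $m(y')\in S$. Its lower contact is $m(y)\in S$ for some $y<y'$. In turn, $y$ has contacts $x_-<m(y)<x_+$. Then

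$$
\Delta(x_\pm)\le0\le\Delta(m(y)).
$$

But $t>t'$ and $r$ is concave and increasing, so (9) makes $\Delta$ strictly convex. This is a contradiction. ∎

*Proof of Corollary 2.* Here $r(x)=x$, so it suffices to show that (5) fails. That inequality reads

$$
\tau f''(x)\ge\frac1{4x^{3/2}(1+\sqrt x)^2}.
$$

It would give $T_h(x)\le-c_0x^{-1/2}$ for small $x$, with $c_0>0$.

The convex function $f$ is bounded below near $0$. So the source measure in (3) gives $(0,x)$ a mass of at least $c_1x$, with $c_1>0$. Since $f^*$ is nondecreasing, the target measure gives $(-\infty,-c_0x^{-1/2}]$ a mass of at most $e^{2\tau f^*(0)-\tau c_0^2/x}$. These bounds contradict (3) as $x\to0$. ∎

### A.5 Proof of the non-existence theorem for Gaussians

We show that the folds of a hypothetical optimal map must shrink to the midpoint of the sources as $\tau\uparrow\tau_c$. We then magnify that point and show that they cannot survive there either.

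**Reduction to the line.** After a rigid motion, the sources differ only in their first coordinate, and all three measures are products. Let $T_0$ be the injective one-source solution in the other coordinates $x'$. By Lemma 2, the product of $T_0$ with a one-dimensional maximizer is a maximizer. Hence $n_k$, $\Psi$ and $U$ factorize.

Every optimal map therefore has the form $(T_1(x_1,x'),T_0(x'))$. Disintegrate its marginals over $T_0(x')$. Since $T_0$ is injective, a.e. slice $T_1(\cdot,x')$ has the optimal one-dimensional marginals, and so is optimal. The slices of an injective map are injective. Thus existence and exactness both reduce to $d=1$.

Rescaling $x$, $y$ and $\tau$, we may assume that

$$
p_1\propto e^{-a_0x^2/2-x},\qquad p_2\propto e^{-a_0x^2/2+x},\qquad q=e^{-W},\quad W''=b_0,
$$

with constants $a_0,b_0>0$. Then $r=e^{2x}$ and $t=e^{-m}$.

**Normal form.** Use $m$ as the target coordinate. Put $\eta(m)=2\tau y$ and $L=\log\cosh$. Define $u,v$ by

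$$
U=\sqrt{p_1p_2}\,e^{u-\tau x^2},\qquad w_1=\tfrac12e^{\tau y^2-v+m/2},\qquad w_2=\tfrac12e^{\tau y^2-v-m/2}.
$$

Then

$$
G(x,m)=u(x)+v(m)-\Phi(x,m),\qquad \Phi(x,m)=x\eta(m)+L(x-m/2). \tag{10}
$$

The function $u$ is convex and superlinear. The formula $v(m)=\max_x(\Phi(x,m)-u(x))$ extends $v$ to all $m$, as a locally Lipschitz function of $y$. At a contact,

$$
\eta(m)+L'(x-m/2)\in\partial u(x),\qquad |L'|\le1. \tag{11}
$$

We record three facts about any continuous $G\ge0$ of the form (10). They require only that $L$ be smooth and even, with $L''$ strictly decreasing on $[0,\infty)$. Call such a $G$ *admissible*.

First, let $m'<m$. The function $\Delta=G(\cdot,m')-G(\cdot,m)$ has $\Delta''(s)=L''(s-m/2)-L''(s-m'/2)$. This is odd about $(m+m')/4$ and positive to its right. The argument of Theorem 3 therefore shows that, in a self-reproducing set,

$$
m'=x_-(m)\quad\Longrightarrow\quad x_-(m')<(m+m')/4. \tag{12}
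$$

Second, if $G$ vanishes on the diagonal, then $u'(x)=\eta(x)+L'(x/2)$. Integrating gives

$$
G(x,m)=\int_m^x(\eta(s)-\eta(m))\,ds-\big[L(x-\tfrac m2)-2L(\tfrac x2)+L(\tfrac m2)\big]. \tag{13}
$$

Third, in that case $G\ge0$ implies, wherever $\eta$ is differentiable,

$$
G_{xx}(m,m)=\eta'(m)-\tfrac12L''(m/2)\ge0. \tag{14}
$$

The last two facts also hold on any open subinterval on whose diagonal $G$ vanishes.

**Lemma 5 (Folds can accumulate only at the origin).** *Let $G_j\to G$ locally uniformly on $(-R,R)^2$, where $0<R\le\infty$ and all these functions are admissible. Assume that $G$ vanishes on the diagonal, and that its function $\eta$ is smooth with $\eta'''>0$ wherever $\eta''=0$.*

*Let $S_j$ be self-reproducing for $G_j$. Assume that, for $m\in S_j$ in a fixed compact subset of $(-R,R)$, the points $x_\pm(m)$ stay in a fixed compact subset of $(-R,R)$. Then no sequence $m_j\in S_j$ has a nonzero limit point in $(-R,R)$.*

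*Proof.* Call $(x,m)$ a *touch* if $x\ne m$ and $G(x,m)=0$. The hypotheses are invariant under reflection, which we use freely.

*(a) Every touch has $|x|<|m|$.* Say $x<m$, and put $\Delta=G(\cdot,x)-G(\cdot,m)$. Then $\Delta(x)=\Delta'(x)=0$ and $\Delta(m)\ge0$. The function $\Delta'$ is strictly increasing in the distance from $s_0=(x+m)/4$. If $|m-s_0|\le|x-s_0|$, it would be negative on $(x,m)$, which is impossible. So $|3m-x|>|3x-m|$, that is, $|m|>|x|$.

*(b) There is no touch near $(0,0)$.* If $G_{xx}(0,0)>0$, this follows from strict convexity in $x$. Otherwise $G\ge0$ forces $G_{xxx}(0,0)=\eta''(0)=0$. Then $0$ minimizes $\eta'$, so $\eta'\ge L''(0)/2$. In (13), the integral is at least $L''(0)(x-m)^2/4$, and the bracket is strictly smaller when $x\ne m$. So there are no touches at all.

*(c) There is no touch $(0,m)$.* Say $m>0$. The equations $G_x=0$, $G_m=0$ and $G=0$ read

$$
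\int_0^m\eta'=L'(m/2),\qquad m\eta'(m)=L'(m/2),\qquad \int_0^ms\eta'(s)\,ds=2L(m/2)-2L(0).
$$

Since $\eta'$ is quasiconvex, $\eta'-\eta'(m)$ is nonnegative and then nonpositive on $[0,m]$. It has mean zero, so its first moment is nonpositive. This gives $\int_0^ms\eta'\le\frac m2L'(m/2)$. However, strict concavity of $L'$ on $[0,\infty)$ gives $2L(m/2)-2L(0)>\frac m2L'(m/2)$.

*(d) Conclusion.* Let $S_\infty$ be the closed set of all limit points. Suppose that $m_j\to m>0$ along a subsequence, and put $m_j'=x_-(m_j)$. By (12), $m_j'$ and $x_-(m_j')$ cannot both converge to $m$. Hence every nonzero $m\in S_\infty$ has a touch $(x,m)$ with $x\in S_\infty$.

By (a) and (b), the set $S_\infty\setminus\{0\}$ stays away from $0$. If it is nonempty, take an element $m$ of least modulus. Its touch has $x=0$ by (a), contradicting (c). ∎

**Lemma 6 (Shape of the pooled map).** *The map $T_h$ is a smooth diffeomorphism. Put $\lambda=T_h'$, $b=b_0+2\tau$ and $a(x)=a_0+2\tau-\frac12L''(x/2)$. At each critical point of $\lambda$,*

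$$
\lambda''/\lambda=b\lambda^2-a>0.
$$

*Proof.* By (3), $T_h$ is the increasing rearrangement between two positive continuous densities. So it is a $C^1$ diffeomorphism, and it is smooth by iteration. Put

$$
\psi=\lambda'/\lambda,\qquad B=W'(T_h)+2\tau(T_h-x),\qquad N=b\lambda^2-a.
$$

Differentiating the logarithm of the Jacobian equation for (3) twice gives

$$
\psi'=N+B\lambda\psi,\qquad B'=b\lambda-2\tau.
$$

Suppose that $\psi(x_0)=0$ and $N(x_0)\le0$. By reflection, assume $x_0\ge0$. Then $N<0$ just to the right of $x_0$. When $N(x_0)=0$, this holds because $\lambda-\lambda(x_0)=O(|x-x_0|^3)$, while $a$ increases at least quadratically.

As long as $N<0$, the linear equation for $\psi$ gives $\psi<0$, so $N$ keeps decreasing. Hence $\psi<0$ on $(x_0,\infty)$, and $B$ is concave there.

The target density in (3) is integrable and has logarithmic derivative $-B(x)$ at $T_h(x)$. So $B>0$ at arbitrarily large points. By concavity, $B'\ge0$ on $(x_0,\infty)$ and $B>0$ eventually. The first fact gives $\lambda\ge2\tau/b$. The second gives $\psi'\le N\le-c_0<0$ eventually, so $\lambda\to0$. This is a contradiction. ∎

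*Proof of Theorem 4.* The function $e^{-c}$ depends continuously on $\tau$ in the supremum norm. So the marginals of a kernel depend continuously on $\tau$ in total variation, uniformly over kernels. Hence $H^*$ and $\max H_h$ are continuous in $\tau$.

By (7), pooling is exact precisely when these two values agree, which is a closed condition. Together with Theorem 2, this shows that $\tau_c>0$ exists.

Suppose that optimal maps exist at scales $\tau_j\uparrow\tau_c$, with $\tau_j<\tau_c$. Lemma 4 gives sets $S_j$ of positive measure. We pass to subsequences freely, mark the objects at $\tau_c$ with a star, and often omit the index $j$.

**Step 1: the folds shrink to the origin.** By Lemma 2(3) at $\tau_c$ and the continuity just noted, the weights $w$ converge a.e. Thus the increasing homeomorphisms $m_j$ and $\eta_j$ converge locally uniformly.

The convex functions $u_j$ are locally bounded above, because $\int U_j\le2$. They are locally bounded below, because $U_j\ge\Psi_j(\cdot,y)$ for a.e. $y$. Any limit of the $U_j$ dominates $U_*$ and has integral at most $\int U_*$, so it equals $U_*$.

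By (11), contacts of bounded $m$ are bounded uniformly in $j$. Hence $v_j$, $\nu_j$ and $G_j$ also converge locally uniformly. The limit $G_*$ vanishes on the diagonal, and $\eta_*=2\tau_cT_h$. By Lemmas 5 and 6, the sets $S_j$ have no nonzero finite limit point.

Suppose that points of $S_j$ tend to $+\infty$, and apply $x_-$ to them repeatedly. By (12), there is a last iterate that is at least $1$. These last iterates tend to $+\infty$, yet they have contacts below $1$. This contradicts (11). The same argument applies at $-\infty$. Therefore

$$
0<\ell_j:=\sup_{m\in S_j}|m|\longrightarrow0.
$$

**Step 2: mass balance.** Put $P(m)=2\tau U(m)/\nu(y)$, where $y=\eta(m)/(2\tau)$. Off $S$, the map $T=m^{-1}$ sends $U\,dx$ to $\nu\,dy$. So $m'(y)=\nu(y)/U(m(y))$ for a.e. $y\notin m^{-1}(S)$.

For a.e. $y$, differentiating $G(x,m(y))$ at its minimum shows that every contact $x$ satisfies

$$
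(v\circ m)'(y)-2\tau x+\tfrac12m'(y)L'(x-m/2)=0.
$$

This equation has at most three solutions, so $\kappa_y$ is atomic. On $m^{-1}(S)$ there are at least two contacts, and subtracting their equations gives $m'\ge4\tau$. Thus $m$ and $\eta$ are locally bi-Lipschitz, and a.e.

$$
\eta'=P\ \text{ off }S,\qquad \eta'(m)=\frac{L'(x^1-m/2)-L'(x^0-m/2)}{2(x^1-x^0)}\ \text{ on }S. \tag{15}
$$

Here $x^0,x^1$ are any two distinct atoms of $\kappa_y$. Since $T$ sends $U\,dx|_S$ to $\nu\,dy|_{m^{-1}(S)}$, we also have

$$
\int_S\nu\,(P-\eta')\,dm=0. \tag{16}
$$

On $S$, (15) gives $\eta'=\frac12+O(\ell^2)$. By (16), $P=\frac12+O(\ell^2)$ at some point of $[-\ell,\ell]$. Since $P_j\to P_*=\eta_*'$ locally uniformly, we get $\eta_*'(0)=\frac12$.

So $(G_*)_{xx}(0,0)=0$, which forces $\eta_*''(0)=0$ as in Lemma 5(b). Lemma 6, with $\lambda(0)=1/(4\tau_c)$, now gives

$$
\varkappa:=\frac{b_0+2\tau_c}{16\tau_c^2}+\frac12-a_0-2\tau_c>0.
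$$

**Step 3: rescaling.** On $[-2\ell,2\ell]$, put $\varepsilon=\operatorname{ess\,sup}|\eta'-\frac12|$. This tends to $0$ by (15). The contact identities $u'=\Phi_x$ and $v'=\Phi_m$ give, a.e. on this interval,

$$
u'(x)=\eta(0)+x+O(\ell\varepsilon+\ell^3),\qquad v'(m)=\tfrac m4+O(\ell\varepsilon+\ell^3),\qquad y=y(0)+\tfrac m{4\tau}+O(\ell\varepsilon).
$$

From the definitions,

$$
\log P(m)=\text{const}+u(m)-v(m)-(\tfrac{a_0}2+\tau)m^2-L(m/2)+W(y)+\tau y^2.
$$

Consequently

$$
\log2P(m)=\text{affine}(m)+\tfrac12\varkappa m^2+O(\ell\varepsilon)+o(\ell^2).
$$

The left side is $O(\ell^2)$ at some point of $[-\ell,\ell]$. It is at least $-C\ell^2$ at $\pm2\ell$, by (14) applied where $|m|>\ell$. So the affine term is $O(\ell^2+\ell\varepsilon)$ on the whole interval. Then (15) gives $\varepsilon\le C(\ell^2+\ell\varepsilon)$, and hence $\varepsilon=O(\ell^2)$. It follows that

$$
\Pi_j(m):=\ell^{-2}\big(P(\ell m)-\tfrac12\big)\longrightarrow\Pi(m)\quad\text{uniformly on }[-2,2],
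$$

where $\Pi$ is a quadratic polynomial with leading coefficient $\varkappa/4>0$.

Now measure $x$, $m$, $M$ and $S$ in units of $\ell$. Replace $G$, $\eta$ and $L$ by

$$
\ell^{-4}G(\ell x,\ell m),\qquad \ell^{-3}\big(\eta(\ell m)-\eta(0)-\tfrac12\ell m\big),\qquad \ell^{-4}\big(L(\ell s)-\tfrac12\ell^2s^2\big),
$$

and keep the same names. The new $G_j$ are admissible, and the new $u_j$ are semiconvex. Relations (15) and (16) hold with $\Pi_j$ in place of $P$, and $\sup_{m\in S_j}|m|=1$.

The functions $L_j$ converge smoothly to $L(s)=-s^4/12$. The $\eta_j$ are uniformly Lipschitz on $[-2,2]$. By the contact identities, so are the $G_j$ on $[-2,2]^2$. Since $\eta_j(0)=0$ and $G_j(2,2)=0$, we may assume that $\eta_j\to\eta$ and $G_j\to G$ uniformly.

Let $X$ have density proportional to $U(\ell x)$ on $[-2,2]$. In the original units, the image of $U\,dx$ under $M$ has density $U\eta'/P$. So the densities of both $X$ and $M(X)$ tend uniformly to $1/4$.

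The conditional law of $X$ given $M(X)$ is $\kappa_y$, reweighted by a factor $1+O(\ell)$. Hence (8) gives $\mathbb E[X\mid M]=M+O(\ell)$, and

$$
\mathbb E(X-M)^2=\mathbb EX^2-\mathbb EM^2+O(\ell)\longrightarrow0. \tag{17}
$$

In particular, $G$ vanishes on the diagonal. By (14),

$$
\eta'(m)+m^2/8\ge0\quad\text{a.e.} \tag{18}
$$

The left side cannot vanish on an interval. If it did, (13) would give $G_{xx}(m,m)=0$ and $G_{xxx}(m,m)=m/2$ there, contradicting $G\ge0$.

**Step 4: counting branches.** The area formula counts each branch of a map once, however little mass that branch carries. We use it to constrain the extra branches.

For a.e. $x$, the function $u'$ is differentiable at $x$, the map $M$ is approximately continuous at $x$, and $\eta$ is differentiable at $M(x)$. At such a point,

$$
u'(x)=\Phi_x(x,M(x)),\qquad u''(x)\ge\Phi_{xx}(x,M(x)).
$$

If $\Phi_{xm}(x,M(x))\ne0$, the first identity shows that $M$ is approximately differentiable at $x$, with $\Phi_{xm}M'=u''-\Phi_{xx}$.

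For a map approximately differentiable on a set $E$, and for measurable $g\ge0$, the area formula states that $\int_Eg|M'|\,dx=\int\sum_{x\in E,\,M(x)=m}g(x)\,dm$ (Federer, 1969, 3.1.8 and 3.2.5). For a.e. $m$, the atoms of the corresponding $\kappa_y$ lie in $M^{-1}\{m\}$ and avoid the exceptional null set. Using semiconvexity of $u$, we obtain

$$
\int_{-2}^2\sum_{\text{atoms }x}|\Phi_{xm}(x,m)|\,dm\le u'(2)-u'(-2)-\int_{-2}^2\Phi_{xx}(x,M(x))\,dx.
$$

We have $u'(\pm2)=\Phi_x(\pm2,\pm2)$. By (17), the right side therefore equals $\int_{-2}^2\Phi_{xm}(m,m)\,dm+o(1)$.

Let $x^0(m)$ be an atom nearest to $m$. For $m\in S_j$, let $x^1(m)$ be another atom. By (17), $x^0-m\to0$ in $L^2$. So the atoms $x^0$ alone contribute at least $\int\Phi_{xm}(m,m)\,dm-o(1)$ to the left side. It follows that

$$
\int_{S_j}|\Phi_{xm}(x^1,m)|\,dm\to0.
$$

Put $\xi_i=x^i-m/2$. By (15), on $S_j$,

$$
\eta_j'=-\tfrac16(\xi_0^2+\xi_0\xi_1+\xi_1^2)+o(1),\qquad \Phi_{xm}(x^1,m)=\tfrac16(\xi_1-\xi_0)(2\xi_1+\xi_0)+o(1). \tag{19}
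$$

Therefore $\mathbf 1_{S_j}(x^1-m)(x^1-m/4)\to0$ in measure.

**Step 5: excluding the root $m/4$.** We claim that $Z=\{m\in(-2,2):G(m/4,m)=0\}$ is null. Otherwise, take a density point $m\ne0$ of $Z$ such that $\eta$ is differentiable at both $m$ and $m/4$.

By (13), the equation $G_m(m/4,m)=0$ gives $\eta'(m)=-m^2/32$. The equation $G_x(m/4,m)=0$ holds throughout $Z$, and reads

$$
\eta(m/4)-\eta(m)=3m^3/512.
$$

Differentiating it along $Z$ gives $\eta'(m/4)=-7m^2/128$. But (14) requires $\eta'(m/4)\ge-m^2/128$. This proves the claim.

On each set $\{m:G(m/4,m)\ge\theta\}$ with $\theta>0$, the contacts of $G_j$ stay a fixed distance from $m/4$ for large $j$. Together with Step 4, this gives $\mathbf 1_{S_j}(x^1-m)\to0$ in measure. By (19),

$$
\mathbf 1_{S_j}\big(\eta_j'+m^2/8\big)\to0\quad\text{in }L^1. \tag{20}
$$

**Step 6: the contradiction.** Let $\chi\in[0,1]$ be a weak-$*$ limit of $\mathbf 1_{S_j}$, and put $Q=\Pi+m^2/8$. The weight $\nu$ in (16) converges uniformly to a positive constant. So (15), (16) and (20) give

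$$
\eta'+m^2/8=(1-\chi)Q,\qquad \int\chi Q\,dm=0.
$$

If $Q<0$ on an interval, the left side of (18) would vanish there, which we excluded in Step 3. So $Q\ge0$. The second identity then gives $\chi Q=0$, and hence $\eta'=\Pi$.

Thus $\eta'$ is a strictly convex quadratic, and Lemma 5 applies to the rescaled functions with $R=2$. It shows that the sets $S_j$ have no nonzero limit point. This contradicts $\sup_{m\in S_j}|m|=1$. ∎

## B Limitations and Open Directions

**The rest of the phase diagram.** The constant $\delta$ in Theorem 4 comes from a compactness argument and is not explicit. We do not know whether Gaussian minimizers reappear at smaller scales. We also do not know whether the scales with exact pooling always form a half-line. Theorems 1 and 2 allow any number of sources, while the non-existence results concern two.

**Other penalties.** The Hellinger mean arises from equal KL penalties. The experiments of Gazdieva et al. (2026) use softplus conjugates, so our results concern the setting of their structure theorem and do not apply directly to those experiments.
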